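# Inferring a Union of Halfspaces from Noisy Examples: The Approximation Threshold Is the Dimension

Claude

*Autonomous unpublished manuscript*

We study the problem of fitting a union of $K$ halfspaces to positive and negative points so that the fewest points are misclassified. The dimension $d$ is fixed and $K$ is part of the input. We give a polynomial time algorithm that uses $O((K/\epsilon)^d)$ halfspaces and makes at most $(1+\epsilon)d$ times the optimal number of errors. Under the Unique Games Conjecture, we prove that the factor $d$ is optimal for every $d\ge4$, however many halfspaces are used, and that every constant factor requires $K^{\Omega(d)}$ halfspaces. Without the conjecture, we obtain the lower bounds $d-1$ and, for $d\ge 11$, $K^{2-\epsilon}$. The main tool is a simulation of any $d$-uniform hypergraph of bounded degree by the facets of a $d$-dimensional polytope.

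## 1 Introduction

A *union of halfspaces* is one of the simplest classifiers for data that come from several sources. Akutsu and Ott [2] studied its inference from examples, with mixtures of score matrices in Bioinformatics as their motivation. They pointed out that in practice one wants to minimize the number of misclassified examples. They regarded that objective as difficult to approximate, and treated the maximization of correctly classified examples instead.

If the dimension is unbounded, the minimization is hard to approximate even for one halfspace [4]. If both the dimension and the number $K$ of halfspaces are constants, it can be solved by enumeration. We consider the case between these two, in which only the dimension is fixed.

In the plane, this case can be solved exactly (see [12, 14]). If the examples contain no noise, $O(K\log K)$ consistent halfspaces can be found in any fixed dimension [7]. With noise and no limit on $K$, the task is the minimization form of the maximum weight convex polytope problem, which is NP-hard in three dimensions [1]. Recent hardness results for hitting halfspaces [13] concern a different problem, in which the halfspaces are given.

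Two bounds are easy. By Carathéodory's theorem, the misclassified points must hit certain sets of at most $d+2$ points. This gives a factor of $d+2$, but it may use one halfspace for every positive point, so it says nothing about unseen examples. In the other direction, cyclic polytopes encode vertex cover in $\lfloor d/2\rfloor$-uniform hypergraphs. To our knowledge, the best possible factor was not known. Nor was it known whether a constant factor is attainable with a number of halfspaces polynomial in $K$.

Halfspaces are closed, points have rational coordinates, and examples may be repeated. For a union of halfspaces, $\#FN$ denotes the number of positive points outside it and $\#FP$ the number of negative points inside it.

**Problem 1.**
Given $POS$ and $NEG$ in $d$-dimensional Euclidean space and an integer $K\geq1$, find a union of at most $K$ halfspaces that minimizes $\#FN+\#FP$.

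We write $OPT_K$ for the minimum, and let $n=|POS|$ and $m=|NEG|$. An approximation algorithm may use more than $K$ halfspaces, but its errors are compared with $OPT_K$.

In this paper, we show that the best possible factor is exactly $d$ for every $d\ge4$ (Theorems 2 and 4). We also show that $K^{\Theta(d)}$ halfspaces are necessary and sufficient for a constant factor (Theorems 3 and 4). The threshold $d$ holds for learning from random examples as well (Corollary 2).

Our reductions are randomized with one-sided error. The Unique Games Conjecture (UGC) is needed only to raise the factor from $d-1$ to $d$, and to raise the exponent of $K$ beyond two. We do not determine the best factor for $d=3$, nor the exact exponent, which lies between $\lfloor (d-5)/3\rfloor$ and $d$.

## 2 Hardness Results

For a hypergraph $G$, let $\tau(G)$ denote the minimum size of a vertex cover divided by the number of vertices. Parallel edges are allowed. The *density* of a vertex set is the fraction of all vertices that it contains.

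We first replace a hypergraph by one whose edges are described by linear orders. Exposing random digits level by level and taking a union bound over vertex sets is an idea of Chen, Pach, Szegedy and Tardos [8]. We arrange the digits so that, at every level, the points split into complete copies of the given vertex set.

**Lemma 1.**
Fix $k\ge4$, $\Delta$ and $\epsilon>0$. Let $G=(V,E)$ be a $k$-uniform hypergraph of maximum degree at most $\Delta$. In randomized polynomial time, we can construct a $k$-uniform hypergraph $G^*=(\Omega,\mathcal F)$ and linear orders $<_1,\dots,<_k$ on $\Omega$. Here $\Omega$ is the product of $V$ with a finite set, $|\mathcal F|=O(|\Omega|)$, and every $F\in\mathcal F$ satisfies the following conditions:

(i) $F$ projects bijectively onto an edge of $G$;

(ii) the maxima of $F$ in the $k$ orders are $k$ different points;

(iii) every point outside $F$ is larger than all points of $F$ in at least one order;

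(iv) $F$ is the intersection of an interval of $<_1$ and an interval of $<_{k-1}$.

Moreover, $\tau(G^*)\le\tau(G)$ always holds, and $\tau(G^*)\ge\tau(G)-\epsilon$ holds with probability at least $1/2$.

(Proof)
Identify the edges of $G$ with distinct nonzero elements of $A=\mathbb F_2^s$, where $|A|=O(|E|)$. Let $A_v$ be the span of the edges containing $v$, and put
$$\Gamma=A\times\mathbb Z_{k-1},\qquad \Gamma_v=A_v\times\mathbb Z_{k-1}.$$
Then $|\Gamma_v|\le g:=2^\Delta(k-1)$. Define
$$\pi=(\Delta(k-1))^{-k},\qquad r=\lceil 2k^2g/(\pi\epsilon)\rceil,\qquad \Omega=V\times\Gamma^r .$$
Since $r$ is a constant, $\Omega$ has polynomial size. We call $v$ the *label* of the point $z=(v,y_1,\dots,y_r)$.

*Digits.* We give each point further digits $x_1,\dots,x_r\in\Gamma$, one level at a time. At level $i$, for every tuple
$$(v,\ x_1,\dots,x_{i-1},\ y_i+\Gamma_v,\ y_{i+1},\dots,y_r),$$
choose an independent uniform random *shift* $\xi\in\{e\in E: v\in e\}\times\mathbb Z_{k-1}$. If $v$ is isolated, take $\xi=(0,0)$. Every point with this tuple receives $x_i=y_i+\xi$.

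Since $\xi\in\Gamma_v$, this step permutes each coset of $\Gamma_v$. By induction on $i$, the map
$$z\mapsto(v,x_1,\dots,x_i,y_{i+1},\dots,y_r)$$
is a bijection from $\Omega$ to $V\times\Gamma^r$.

A *block* of level $i$ is the set of points with prescribed values of $x_1,\dots,x_{i-1},y_i,\dots,y_r$. By the bijection, every block contains exactly one point of each label, and every shift is used by at most $g$ points.

*Orders.* Fix a linear order on $A$. For $1\le j\le k-2$, order the pairs $(a,\rho)\in\Gamma$ first by $a$, reversing the order of $A$ when $j=2$. Break ties by an order of $\mathbb Z_{k-1}=\{0,\dots,k-2\}$ in which $j$ is largest and $0$ is second largest.

Any pair $(a',\rho')$ exceeds any different pair $(a,\rho)$ in one of these orders:

- If $a'\ne a$, take $j=1$ or $j=2$.
- If $a'=a$ and $\rho'\ne0$, take $j=\rho'$.
- If $a'=a$ and $\rho'=0$, take $j\in\{1,2\}-\{\rho\}$.

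For $j\le k-2$, let $<_j$ compare points lexicographically by $(x_1,\dots,x_r,v)$, using the $j$-th order on $\Gamma$ and a fixed order on $V$. Let $<_{k-1}$ compare points lexicographically by $(y_r,\dots,y_1,v)$, and let $<_k$ be its reverse.

*Edges.* A *cell* of level $i$ consists of the $k$ points of a block whose labels belong to a given edge $e$. The cell is *accepted* if both of the following hold:

- The level $i$ shift of each of its points has first component $e$.
- When its points are listed according to $<_{k-1}$, the second components of their digits $x_i$ are $0,1,2,\dots,k-2,0$.

Let $\mathcal F$ consist of the accepted cells of all levels. Accepted cells of one level are disjoint, so $|\mathcal F|\le r|\Omega|$. Condition (i) is clear, and it implies $\tau(G^*)\le\tau(G)$.

The points of an accepted cell $F$ share $x_1,\dots,x_{i-1}$ and the first component of $x_i$. For $j\le k-2$, the maximum in $<_j$ is therefore the point whose second component is $j$. The two remaining points are the maxima in $<_{k-1}$ and $<_k$. This proves (ii).

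Let $z\notin F$. There are three cases.

- If $z$ differs from $F$ in $(y_i,\dots,y_r)$, it exceeds all of $F$ in $<_{k-1}$ or $<_k$.
- If $z$ differs from $F$ in $(x_1,\dots,x_{i-1})$, the first differing digit makes it exceed all of $F$ in some $<_j$.
- Otherwise, $z$ lies in the same block and its label is not in $e$. The first component of its shift is then different from $e$. Hence its digit $x_i$ differs from those of $F$ in the first component, and $z$ exceeds all of $F$ in $<_1$ or $<_2$.

This proves (iii). It also shows that $F$ is determined by two requirements. One prescribes $x_1,\dots,x_{i-1}$ and the first component of $x_i$, and defines an interval of $<_1$. The other prescribes $y_i,\dots,y_r$, and defines an interval of $<_{k-1}$. This proves (iv).

*Covers.* Fix $S\subseteq\Omega$ of density at least $1-\tau(G)+\epsilon$. Condition on all shifts of levels below $i$, which determines the blocks of level $i$.

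In each block $B$, take a maximal family of disjoint cells contained in $S$. The labels of the remaining points of $S\cap B$ form an independent set of $G$. The family therefore has at least
$$\frac{|S\cap B|-(1-\tau(G))|V|}{k}$$
members. Summing over the blocks gives at least $\epsilon|\Omega|/k$ disjoint cells in $S$.

Each of these cells uses $k$ different shifts, and each shift is used by at most $g$ of the cells. We can thus greedily select at least $\epsilon|\Omega|/(k^2g)$ cells, no two of which use a common shift. They are accepted independently, each with probability at least $\pi$.

Multiplying over the levels, the probability that $S$ contains no accepted cell is at most
$$\exp\!\left(-\frac{r\pi\epsilon|\Omega|}{k^2g}\right)\le e^{-2|\Omega|}.$$
There are at most $2^{|\Omega|}$ sets $S$, so the lemma follows. □

We turn the orders into coordinates by exponentiating ranks, as is done for Scarf complexes [5]. Let $\mathrm{rk}_j(z)$ denote the rank of $z$ in $<_j$.

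**Theorem 1.**
Let $d\ge4$, and apply Lemma 1 with $k=d$. In polynomial time, we can place $\Omega$ in $\mathbb Z^d$ so that every $F\in\mathcal F$ is affinely independent and is the intersection of $\Omega$ with a supporting hyperplane of its convex hull. Every point of $\Omega$ is a vertex of this convex hull.

(Proof)
Give $z$ the coordinates $(4d)^{\mathrm{rk}_j(z)}$, $j=1,\dots,d$. These have $O(|\Omega|)$ bits.

By (ii), we can write $F=\{z_1,\dots,z_d\}$, where $z_j$ is the maximum in $<_j$. Rescale the $j$-th axis so that the $j$-th coordinate of $z_j$ is $1$. The matrix with rows $z_1,\dots,z_d$ is now $I+X$, where every absolute row sum of $X$ is at most $1/4$. It is invertible, and the solution of $(I+X)\boldsymbol a=\boldsymbol 1$ satisfies $\|\boldsymbol a-\boldsymbol 1\|_\infty\le1/3$.

By (iii), a point $z\notin F$ has a rescaled coordinate of at least $4d$, and all of its coordinates are positive. Hence $\boldsymbol a\cdot z\ge 8d/3>1$, whereas $\boldsymbol a\cdot z=1$ on $F$.

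Finally, the last two coordinates have a constant product. The points thus project to distinct points on one branch of a hyperbola, so all of them are vertices. □

**Corollary 1.**
For every $d\ge4$ and $\epsilon>0$, there is a simplicial $d$-polytope in which every vertex set meeting all facets has density at least $1-\epsilon$.

(Proof)
Apply Theorem 1 to a large complete $d$-uniform hypergraph. A small perturbation into general position preserves the vertices and the facets in $\mathcal F$. □

The question behind Corollary 1 is discussed in [3, 6]. See [11] for polytopes with large transversal ratio in dimensions above four.

Next we specify the hard hypergraphs, in a form that also serves Section 3. Let $1\le\ell<R$ and $k=\binom R\ell$. An *$(R,\ell)$-hypergraph* is a $k$-uniform hypergraph in which the vertices $v_T$ of each edge are indexed by the $\ell$-subsets $T$ of $[R]=\{1,\dots,R\}$.

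A vertex set $D$ is a *strong cover* if every edge has an $a\in[R]$ such that $v_T\in D$ for all $T\ni a$. For $\ell=1$, this is an ordinary vertex cover.

**Proposition 1.**
Assume UGC, and fix $R$, $\ell$ and $\epsilon>0$. There is a randomized polynomial time reduction from SAT to $(R,\ell)$-hypergraphs of bounded degree with the following properties:

- A satisfiable formula always gives a hypergraph with a strong cover of density at most $\ell/R+\epsilon$.
- For an unsatisfiable formula, with probability at least $1/2$, every vertex set of density at least $\epsilon$ contains an edge.

For $\ell=1$ and $R\ge3$, the same holds without UGC if $1/R$ is replaced by $1/(R-1)$.

(Proof)
The last statement is the theorem of Dinur, Guruswami, Khot and Regev [9]; its bounded degree form is stated in [17]. For the rest, we adapt the arguments of Dinur and Safra [10] and Khot and Regev [19] (see also [20]).

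We use the following equivalent form of UGC [19, Section 3]. An instance is a bipartite multigraph with sides $U$ and $W$, regular on the side $W$. Each edge carries a permutation of $[L]$, and is satisfied if this permutation maps the label of its endpoint in $W$ to that of its endpoint in $U$. For all $\zeta,\gamma>0$, there is an $L$ for which it is NP-hard to distinguish two cases:

- Some labeling $\sigma$ satisfies every edge incident to a set $W'\subseteq W$ of density at least $1-\zeta$.
- No labeling satisfies more than a fraction $\gamma$ of the edges.

We may assume that $\epsilon$ is rational and that $p=\ell/R+\epsilon/2<1$. Take $\zeta=\epsilon/2$. The constants $\gamma$, $C$ and $\Delta_0$ are chosen below, in this order.

*Construction.* A random *star* consists of a vertex $u\in U$, chosen in proportion to its degree, and $\ell+1$ independent random edges $uw_1,\dots,uw_{\ell+1}$. Each $w_j$ is uniform in $W$. Draw $C|W|$ independent stars. Discard every star containing a vertex of $W$ that appears in more than $\Delta_0$ other stars. Within a star, we identify the labels of each $w_j$ with those of $u$ through the permutation.

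The vertices of the hypergraph are the pairs $(w,X)$ with $w\in W$ and $X\subseteq[L]$. Each pair is repeated a constant number of times, in proportion to $\mu_p(X)=p^{|X|}(1-p)^{L-|X|}$.

For every remaining star, take as edges all tuples $((w_{j(T)},X_T))_T$, with arbitrary $j(T)\in[\ell+1]$, that satisfy
$$\text{for every } i\in[L] \text{ there is an } a\in[R] \text{ such that } i\in X_T \text{ for all } T\ni a. \tag{1}$$
The degree is bounded. For the moment, the entries of a tuple may coincide.

In the first case, let $D$ consist of the $(w,X)$ with $w\notin W'$ or $\sigma(w)\in X$. Its density is at most $p+\zeta$. Applying (1) to $i=\sigma(u)$ shows that $D$ is a strong cover.

*Short lists.* In the second case, let $S$ have density at least $\epsilon$. Let $W''$ consist of those $w$ for which $S$ contains at least a fraction $\epsilon/2$ of the vertices $(w,X)$. Then $W''$ has density at least $\epsilon/2$.

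For $w\in W''$, let $\mathcal A_w$ be the downward closure of $\{X:(w,X)\in S\}$. The *influence* of a coordinate is the probability that changing it changes membership in $\mathcal A_w$. By Russo's formula, the total influence under $\mu_q$ is $-\frac{d}{dq}\mu_q(\mathcal A_w)$. It is therefore at most $2/\epsilon$ for some $q\in[\ell/R,p]$. By monotonicity, $\mu_q(\mathcal A_w)\ge\epsilon/2$.

Friedgut's theorem [15] states that, for $q$ bounded away from $0$ and $1$, a family of bounded total influence agrees, up to any prescribed error, with a family depending on a bounded number of coordinates. Apply it with error $\epsilon/(16k)$. We obtain a coordinate set $J_w$ of size at most $t$, where $t\geq1$ depends only on $R,\ell,\epsilon$.

The approximating family has measure at least $\epsilon/4$. Hence, for some value of $X\cap J_w$, the conditional probability of $X\notin\mathcal A_w$ is at most $1/(4k)$. By downward closure, this also holds for $X\cap J_w=\emptyset$.

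Put $q_0=\min(\ell/R,1-p)$ and $\eta=q_0^{(\ell+1)t}/(4k\ell t)$. Let $J_w^+$ consist of $J_w$ and all coordinates of influence at least $\eta$. Then $|J_w^+|\le t^+:=t+2/(\epsilon\eta)$.

Let $I$ be disjoint from $J_w^+$ with $|I|\le\ell t$, and let $X$ be a $q$-biased subset of $[L]-(J_w\cup I)$. We have $X\notin\mathcal A_w$ with probability at most $1/(4k)$. Now add the elements of $I$ one at a time. Each addition leaves $\mathcal A_w$ with probability at most $\eta/q_0^{(\ell+1)t}$, since we have conditioned on at most $(\ell+1)t$ coordinates. Thus
$$\Pr[X\cup I\notin\mathcal A_w]\le\frac1{2k}. \tag{2}$$
By monotonicity, (2) remains true when the bias is lowered to $\ell/R$.

*A good star.* Call a star *good* if all $w_j$ belong to $W''$ and the lists $J^+_{w_j}$ are pairwise disjoint. Give empty lists to the vertices outside $W''$.

Two given lists of a random star intersect with probability at most $\gamma(t^+)^2$. Otherwise, we could label each $w$ randomly from its list, and each $u$ from the list of a random neighbor, and satisfy more than a fraction $\gamma$ of the edges in expectation. For small $\gamma$, a random star is therefore good with probability at least $\kappa=(\epsilon/2)^{\ell+1}/2$.

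There are at most $(2^L+1)^{|W|}$ choices of $W''$ and lists. For large $C$, the Chernoff bound shows that, with probability at least $0.9$, every choice for which the above bound holds has at least $\kappa C|W|/2$ good stars in the sample.

A star is discarded with probability at most $(\ell+1)^2C/\Delta_0$. For large $\Delta_0$, fewer than $\kappa C|W|/2$ stars are discarded with probability at least $0.9$. If both events occur, every $S$ has a good star that remains.

*An edge in $S$.* Take such a star. Set $a(i)=j$ for $i\in J_{w_j}$, and choose $a(i)\in[R]$ uniformly and independently for every other $i$. The sets $X_T=\{i:a(i)\in T\}$ satisfy (1).

For each $T$, choose $j(T)\in[\ell+1]-T$. Then $X_T$ avoids $J_{w_{j(T)}}$. Apply (2), with $I$ the union of the other $\ell$ sets $J_{w_j}$. It shows that $X_T\notin\mathcal A_{w_{j(T)}}$ with probability at most $1/(2k)$. Hence, for some outcome, all $k$ sets belong to their families. Replacing them by supersets from $S$ preserves (1), and gives an edge contained in $S$.

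Finally, to make the entries of each edge distinct, replace every vertex by $\lceil k/\epsilon\rceil$ copies and take all choices of distinct copies. A set of density $2\epsilon$ contains at least $k$ copies of each vertex in a set of density at least $\epsilon$. Starting with $\epsilon/2$ in place of $\epsilon$ completes the proof. □

**Theorem 2.**
Fix $d\ge4$ and $\epsilon>0$. Unless $ZPP=NP$, no polynomial time algorithm finds a union of halfspaces with at most $(d-1-\epsilon)\,OPT_K$ errors, even if it may use any number of halfspaces. Under UGC, the same holds for the factor $d-\epsilon$.

(Proof)
Apply Proposition 1 with $R=d$, $\ell=1$ and a small parameter $\delta$. Then apply Lemma 1 with parameter $\delta$, followed by Theorem 1. Let $NEG=\Omega$, let $POS$ consist of the barycenters $p_F$ of all $F\in\mathcal F$, and let $K=\max(1,n)$.

By Theorem 1, $p_F$ belongs to the convex hull of a set $Q\subseteq\Omega$ if and only if $F\subseteq Q$. Suppose that $D$ is a vertex cover of $G^*$. Then each $p_F$ lies in a halfspace avoiding $\Omega-D$, so $OPT_K\le|D|$.

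Conversely, the complement of any union of halfspaces is convex. For every $F$, therefore, either $p_F$ or a point of $F$ is misclassified. Replacing each misclassified $p_F$ by a point of $F$ gives a vertex cover no larger than the number of errors. Thus the least possible number of errors is $\tau(G^*)|\Omega|$, both with $K$ halfspaces and with any larger number.

For a satisfiable formula, this value is always at most $(1/d+\delta)|\Omega|$ under UGC, and at most $(1/(d-1)+\delta)|\Omega|$ without it. For an unsatisfiable formula, it is at least $(1-2\delta)|\Omega|$ with probability at least $1/4$. For small $\delta$, the supposed algorithm would put SAT in $coRP$, which implies $ZPP=NP$. □

## 3 A Lower Bound on the Number of Halfspaces

Without noise, $O(K\log K)$ halfspaces can be found efficiently [7]. We show that with noise the exponent of $K$ must grow with the dimension, even if a large constant factor in the errors is tolerated.

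**Theorem 3.**
Fix integers $c\ge2$ and $d\ge3c+5$, and constants $\rho\ge1$ and $\epsilon>0$. If $c\ge3$, assume UGC. Unless $ZPP=NP$, no polynomial time algorithm finds a union of at most $K^{c-\epsilon}$ halfspaces with at most $\rho\cdot OPT_K$ errors.

(Proof)
Let $\ell=c-1$, choose an integer $R>\max(7,4\rho)\,\ell$, and let $k=\binom R\ell$.

*Attaching polynomials to vertices.* Identify $\mathbb Z^\ell$ with the integer polynomials of degree less than $\ell$. For each $\ell$-subset $T\subseteq[R]$, put
$$g_T(X)=X^\ell-\prod_{t\in T}(X-t)\in\mathbb Z^\ell .$$
By the multidimensional Szemerédi theorem [16], there is a finite box $\Lambda\subset\mathbb Z^\ell$ such that every subset of density at least $1/8$ contains a configuration $\{g_0+sg_T\}_T$, with $g_0\in\mathbb Z^\ell$ and a positive integer $s$.

Apply Proposition 1 with a parameter at most $2^{-|\Lambda|}/8$. Take it small enough that the strong cover in the satisfiable case has density at most $2\ell/R$. Replace the vertex set $V$ by $V\times\Lambda$. For each edge $(v_T)_T$ and each configuration in $\Lambda$, form the edge $((v_T,g_0+sg_T))_T$. The degree remains bounded, and a strong cover $D$ gives the strong cover $D\times\Lambda$.

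Suppose that the second conclusion of Proposition 1 holds, and let $S\subseteq V\times\Lambda$ have density at least $1/4$. At least a fraction $1/8$ of the vertices of $V$ have a fiber of density at least $1/8$ in $S$. At least $2^{-|\Lambda|}|V|/8$ of these vertices have the same fiber. They contain an edge, and their common fiber contains a configuration. Hence $S$ contains an edge.

Now apply Lemma 1 with parameter $1/4$, and let $N=|\Omega|$. In the satisfiable case, $G^*$ has a strong cover of size at most $2\ell N/R$. In the unsatisfiable case, with probability at least $1/4$, every vertex cover has size at least $N/2$. If $\mathcal F$ is empty, output any separable instance.

Each $z\in\Omega$ inherits a polynomial $g_z\in\Lambda$. Each edge $F=(z_T)_T$ inherits the polynomial $\omega_F=g_0+sX^\ell$ of its configuration. For $a\in[R]$, we have
$$g_{z_T}(a)=\omega_F(a)\iff a\in T. \tag{3}$$

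By condition (iv), $F$ is described by two rank intervals $[\alpha_j,\beta_j]$, $j\in\{1,k-1\}$. Define
$$\phi_F(z)=\sum_{j\in\{1,k-1\}}\left(8^{\mathrm{rk}_j(z)-\beta_j}+8^{\alpha_j-\mathrm{rk}_j(z)}\right).$$
Then $0<\phi_F(z)\le4$ for $z\in F$, and $\phi_F(z)\ge8$ otherwise.

*A table of values.* Identify the edges $F$ with the integers $1,\dots,|\mathcal F|$, and put
$$M=(cR^{\ell}|\mathcal F|)^{\lceil c/\epsilon\rceil},\qquad B=cR^{\ell}M,\qquad K=|\mathcal F|B.$$
These numbers are polynomially bounded, and $K^{c-\epsilon}<M^c$. We use three kinds of objects:

- A *positive object* is a pair $(F,f)$, where $f=10B\,\omega_F+f_0$ and $f_0$ is a polynomial of degree at most $\ell$ with coefficients in $\{0,\dots,M-1\}$. There are $M^c$ of them for each $F$.
- A *negative object* is a point $z\in\Omega$.
- A *rule* is a triple $h=(F,a,b)$, where $a\in[R]$ and $b-10B\,\omega_F(a)\in\{0,\dots,B-1\}$.

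Note that $(F,a,f(a))$ is a rule for every positive object $(F,f)$ and every $a\in[R]$. The values of a rule $h=(F,a,b)$ are
$$\begin{aligned}
\mathrm{val}(h,(F',f))&=-(F-F')^2-(f(a)-b)^2,\\
\mathrm{val}(h,z)&=6-\phi_F(z)-10\left(g_z(a)-\frac b{10B}\right)^2 .
\end{aligned}$$
The first value is $0$ if $F'=F$ and $f(a)=b$, and is at most $-1$ otherwise. By (3), the second lies in $[1,6]$ if $z$ is a vertex $z_T$ of $F$ with $a\in T$, and is at most $-1$ otherwise. Since $R>7\ell$, every object $x$ has a negative average value over all rules. Denote this average by $-s_x$.

*Realizing the table.* For a fixed object, the value is an affine function of the following quantities associated with $h$:
$$a,\dots,a^{2\ell};\qquad b,ba,\dots,ba^{\ell};\qquad b^2,\ F,\ F^2;\qquad 8^{-\beta_j},\ 8^{\alpha_j}\quad(j=1,\,k-1).$$
There are $3c+5$ of them. Let $\psi(h)$ be the vector of these quantities, translated so that its average over all rules is zero. We work in the span of the vectors $\psi(h)$, which embeds in $d$-dimensional space. Each object $x$ has a rational point $\hat x$ in this span with
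$$\mathrm{val}(h,x)=s_x(\psi(h)\cdot\hat x-1).$$

The polytope $P=\mathrm{conv}\{\psi(h)\}$ has the origin in its relative interior. Since the dimension is fixed, we can compute in polynomial time a set $Y$ such that
$$P=\{\boldsymbol w:\boldsymbol w\cdot y\le1\text{ for all }y\in Y\}.$$
Let $Z\ge1$ be the largest absolute value in the table, and let $\eta=1/(4Z^2)$. All these numbers have polynomially many bits.

Let $POS$ contain $N$ copies of $\hat x$ for each positive object $x$. Let $NEG$ contain one copy of $\hat z$ for each $z\in\Omega$, and $N$ copies of $y/(1+\eta)$ for each $y\in Y$.

*Satisfiable case.* For every $F$, choose an $a$ given by the strong cover. Take the halfspaces $\{\boldsymbol x:\psi(h)\cdot \boldsymbol x\ge1\}$ for the $B$ rules $h=(F,a,b)$. These $K$ halfspaces cover $POS$ and avoid all the points $y/(1+\eta)$. The negative objects that they cover belong to the strong cover. Hence
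$$\rho\cdot OPT_K\le 2\rho\ell N/R<N/2.$$

*Unsatisfiable case.* Consider a union of fewer than $M^c$ halfspaces with fewer than $N$ errors. It covers $POS$ and avoids all the points $y/(1+\eta)$, whose convex hull contains the origin. Each of its halfspaces, restricted to our span, thus has the form $\{\boldsymbol x:\boldsymbol w\cdot \boldsymbol x\ge1\}$ with $\boldsymbol w\in(1+\eta)P$.

Write $\boldsymbol w=(1+\eta)\sum_h\lambda_h\psi(h)$, where $\lambda$ is a probability distribution on the rules. The halfspace contains $\hat x$ if and only if
$$(1+\eta)\sum_h\lambda_h\,\mathrm{val}(h,x)\ge-\eta s_x. \tag{4}$$

Fix $F$. Some halfspace contains two different positive objects $(F,f)$ and $(F,f')$. By (4), the rules with a nonzero value on at least one of them have total weight at most $2\eta Z$. Every other rule has the form $(F,a,b)$ with $f(a)=f'(a)$.

There are at most $\ell$ such values of $a$, so they lie in some $\ell$-subset $T$. For the vertex $z_T$ of $F$, we get
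$$\sum_h\lambda_h\,\mathrm{val}(h,z_T)\ge1-2\eta Z-2\eta Z^2\ge0 .$$
By (4), $z_T$ is a false positive. The false positives therefore form a vertex cover of $G^*$. With probability at least $1/4$, this forces at least $N/2$ errors.

As in Theorem 2, the supposed algorithm would imply $ZPP=NP$. □

## 4 An Approximation Algorithm in $d$-Dimensions

We now match the factor of Theorem 2. A linear program assigns to each positive point a weighted family of halfspaces. We replace this family by one halfspace using Helly's theorem, as in the usual existence proof for center points. The new halfspace also covers all similar positive points, which keeps the output small.

We first guess a correctly classified negative point and move it to the origin. Every halfspace avoiding the origin has the form $\{\boldsymbol x:\boldsymbol a\cdot\boldsymbol x\ge1\}$. Let $\mathcal H$ contain one such halfspace for each possible intersection with $POS\cup NEG$. It has $O((n+m)^d)$ members, and can be computed from the arrangement of the hyperplanes $\boldsymbol a\cdot\boldsymbol x=1$ in the space of $\boldsymbol a$.

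Consider the following linear program in nonnegative variables. The variable $z_{p,h}$ is present only if $p\in h$.
$$\begin{array}{lll}
\text{minimize}&\displaystyle\sum_{p\in POS}u_p+d\sum_{q\in NEG}u_q\\[3mm]
\text{subject to}&\displaystyle\sum_{h\in\mathcal H}y_h\le K,\\[3mm]
&z_{p,h}\le y_h&(p\in POS,\ h\ni p),\\[2mm]
&\displaystyle\sum_{h\ni p}z_{p,h}=1-u_p&(p\in POS),\\[3mm]
&\displaystyle\sum_{h\ni p,\,q}z_{p,h}\le u_q&(p\in POS,\ q\in NEG).
\end{array}\tag{5}$$
Given a solution, let $dist(p,p')$ be the sum of $y_h$ over the halfspaces that contain exactly one of $p$ and $p'$.

```
ALGORITHM 1
  γ ← ε/(1+ε);  η ← γ/(d+1);
  H_best ← { a halfspace containing all points };
  for all o ∈ NEG do
    Move o to the origin and solve (5);
    for all θ ∈ (0, (1−γ)/d), one for each distinct pair (P,Q) below, do
      Q ← { q ∈ NEG : u_q < θ };
      P ← { p ∈ POS : 1 − u_p ≥ dθ + γ };
      Choose a maximal C ⊆ P whose pairwise distances exceed η;
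      Assign each p ∈ P to some c ∈ C with dist(p,c) ≤ η;
      for all c ∈ C do
        Find a halfspace h_c that contains the points assigned to c
        and avoids Q;
      if { h_c : c ∈ C } makes fewer errors than H_best
        then H_best ← { h_c : c ∈ C };
  Output H_best;
```

**Theorem 4.**
Fix $d$, and let $0<\epsilon\le1$. Algorithm 1 runs in polynomial time and outputs $O((K/\epsilon)^d)$ halfspaces. For every union of at most $K$ halfspaces, with error counts $\#FN^*$ and $\#FP^*$, the output makes at most
$$(1+\epsilon)\,(\#FN^*+d\cdot\#FP^*)$$
errors. In particular, it makes at most $(1+\epsilon)\,d\cdot OPT_K$ errors.

(Proof)
First, we show that $h_c$ exists. We seek $\boldsymbol a\in\mathbb R^d$ with $\boldsymbol a\cdot p\ge1$ for every $p$ assigned to $c$, and $\boldsymbol a\cdot q<1$ for every $q\in Q$. By Helly's theorem, it suffices to satisfy any $d+1$ of these finitely many convex constraints.

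If all the chosen constraints come from $Q$, then $\boldsymbol a=\boldsymbol 0$ satisfies them. Otherwise, at most $d$ come from $Q$. Give each $h\ni c$ the weight $z_{c,h}$, so that the total weight is $1-u_c\ge d\theta+\gamma$. Then:

- The halfspaces containing a given $q\in Q$ have weight at most $u_q<\theta$.
- The halfspaces missing a given $p$ assigned to $c$ have weight at most $dist(p,c)\le\eta$.

The halfspaces violating at least one chosen constraint thus have weight less than $d\theta+(d+1)\eta=d\theta+\gamma$. Hence some halfspace violates none of them. Therefore $h_c$ exists, and it can be found by linear programming.

Next, we bound $|C|$. We use Haussler's packing lemma [18] in the following form [21, Section 5.3]. Suppose that a set system has $O(s^d)$ different traces on any $s$ elements. Then, for any probability measure, a subfamily whose pairwise symmetric differences have measure greater than $\delta$ has $O(\delta^{-d})$ members.

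Apply this to the sets $\{h\in\mathcal H:p\in h\}$ and the measure proportional to $y$. The hypothesis holds because an arrangement of $s$ hyperplanes has $O(s^d)$ faces. Since $\sum_hy_h\le K$, we obtain
$$|C|=O((K/\eta)^d)=O((K/\epsilon)^d).$$

We now count the errors. If the given union has no true negative, the initial value of $H_{best}$ already meets the bound. Otherwise, consider the iteration in which $o$ is one of its true negatives. Assigning each covered positive point to one halfspace of the union gives a feasible solution of (5), with value $\#FN^*+d\cdot\#FP^*$.

Choose $\theta$ uniformly from $(0,(1-\gamma)/d)$. Then
$$\Pr[q\notin Q]\le\frac{d\,u_q}{1-\gamma},\qquad \Pr[p\notin P]\le\frac{u_p}{1-\gamma}.$$
All points of $P\cup Q$ are classified correctly, and $1/(1-\gamma)=1+\epsilon$. The expected number of errors is therefore at most $1+\epsilon$ times the optimum of (5). Some $\theta$ does at least as well as this expectation.

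Finally, the pair $(P,Q)$ changes at no more than $n+m$ values of $\theta$, and all linear programs have polynomial size. Hence the algorithm runs in polynomial time. □

Taking $\epsilon=1/(d(n+m)+1)$ gives the factor $d$ exactly, because the number of errors is an integer. For fixed $\epsilon$, the bound on the number of halfspaces is independent of the number of examples, so the output also generalizes.

**Corollary 2.**
Fix $d$. For an arbitrary distribution on labeled points, let $opt$ be the least error probability of a union of $K$ halfspaces. From random examples, we can find with probability $1-\delta$ a union of halfspaces whose error probability is at most $d\cdot opt+\epsilon$. The time is polynomial in $K$, $1/\epsilon$, $\log(1/\delta)$ and the bit length of the examples.

For $d\ge4$, under UGC, the coefficient $d$ cannot be replaced by a smaller constant unless $RP=NP$.

(Proof)
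Run Algorithm 1 on a sample, with parameter $\epsilon/(2d)$. Its output has $K'=O((K/\epsilon)^d)$ halfspaces, and unions of $K'$ halfspaces have VC dimension $O(K'\log K')$. A sample of polynomial size therefore estimates the errors of all such unions, and of all unions of $K$ halfspaces, within $\epsilon/(2d+2)$. Theorem 4 gives the first statement.

For the second, use the uniform distribution on the instance of Theorem 2. That instance has $O(|\Omega|)$ points, so the two cases differ by a constant in error probability. A learner with a smaller coefficient, run with a sufficiently small constant $\epsilon$, would distinguish them. This would put SAT in $BPP$, which implies $RP=NP$. □
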